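\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Sharp limits to uneven sampling in accumulator models\\ with bounded drifts and large capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A decision maker who must commit sampling time in advance to options that look alike will naturally share it equally among a subset of them, and numerical work on accumulator models supports this rule. Here we determine how much it can be improved at large capacity. We consider any fixed, non-degenerate prior with finite mean whose drifts are bounded above, and we measure performance by the regret exponent, the logarithm of the inverse expected shortfall from the highest possible drift. We find this exponent to leading order for both even and unrestricted allocations. For every finitely supported prior, even allocation is suboptimal: sampling times that decrease linearly across options multiply the exponent by $\sqrt2$, which is worth a doubling of capacity. No prior in our class allows a factor asymptotically above $3/2$, and no factor above $e^{1/e}$ can be sustained at all large capacities. Both constants are attained. In particular, for one prior with a density, along a sequence of total times $T$, the best even allocation has regret $T^{-1+o(1)}$ while an uneven one has regret $T^{-3/2+o(1)}$. The limits remain valid if the agent may observe arbitrary linear mixtures of the options with the same total precision.

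\section{Introduction}

A laboratory that has one season to test candidate crops must decide, before anything grows, how many to plant and how much land to give each. If nothing distinguishes the candidates, it seems that the chosen ones should get equal plots, so that only their number remains to be decided. This choice between many shallow tests and few deep ones is the breadth-depth dilemma \cite{pnas,source}. Two questions lie behind it: Is anything lost by treating the chosen options equally? And if so, how much can be lost?

Ram\'irez-Ruiz and Moreno-Bote \cite{source} posed the dilemma for accumulators of noisy evidence that share a fixed total time. They described the best even allocation at small and large capacity, and they concluded from numerical optimization with Gaussian priors that uneven allocations do no better. In an earlier model with discrete samples, numerical optima were not exactly even \cite{pnas}. Frazier and Powell \cite{frazier} showed that the value of information is not concave, which explains why some of many identical options should be ignored, and approximation algorithms exist for the related problem of dividing variance among Gaussian variables \cite{paesleme}. These works do not quantify how far the best even allocation can be from optimal as the prior varies.

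A second line of work studies the search for a good arm in an infinite supply. There it is known that equal sample sizes are costly \cite{jamieson}. To fail with probability $e^{-L}$, one needs of order $L$ arms and of order $L$ samples from each, and removing this quadratic cost has been a main use of feedback \cite{aziz,grossman,deheide,gong}. In the accumulator model there is no feedback, and the only freedom is the shape of the allocation.

Here we find what that freedom is worth at large capacity, for every non-degenerate prior that has finite mean and is bounded above. We show that two elementary functions of the prior determine the logarithm of the regret to leading order, both with and without the restriction to even allocations. Uneven allocation multiplies this logarithm by $\sqrt2$ for all finitely supported priors. Over all priors in our class, the largest asymptotic factor is exactly $3/2$, and the largest factor that persists at all large capacities is exactly $e^{1/e}$. Finally, we characterize the priors for which some factor above one persists. Our lower bounds on regret also cover agents that mix several options in the same channel.

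\section{Results}

\subsection*{Multi-accumulator model and regret}

We use the model of \cite{source}, with unit noise variance. An unlimited supply of options has drifts $\mu_i$ drawn independently from a known prior. The agent picks a number $M$ and times $t_1,\dots,t_M\ge0$ with $\sum_i t_i=T$. It then observes independent evidence $x_i\sim\mathcal N(\mu_it_i,t_i)$ and chooses the option with the highest posterior mean. The capacity of \cite{source} is $T$ times the prior variance, so for a fixed prior the large capacity limit is $T\to\infty$.

\medskip\noindent\textbf{Standing assumption.} \emph{The prior is fixed, has finite mean, is not a point mass, and its support has a finite upper end $\mu_+$.}
\medskip

We call $\delta_i=\mu_+-\mu_i\ge0$ the \emph{shortfall} of option $i$. The \emph{regret} is the expected shortfall of the chosen option, that is, $\mu_+$ minus the expected utility. We write $R_e(T)$ for the infimum of the regret over even allocations, $t_i=T/M$, and $R_*(T)$ for the infimum over all allocations.

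Since time and precision are interchangeable \cite{source}, we can also allow a more flexible agent. In a \emph{pooled design}, the agent fixes a finite matrix $A$ with columns $A_1,\dots,A_M$ and observes
\begin{equation}\label{eq:pooled}
Y=\sum_{i=1}^M\mu_iA_i+\xi,\qquad t_i=\|A_i\|^2,\qquad \sum_i t_i=T,
\end{equation}
where $\xi$ is a standard Gaussian vector. Orthogonal columns give separate accumulators, while other columns let options share channels. If $R_p(T)$ is the infimum of the regret over pooled designs, then $R_p\le R_*\le R_e$.

All three regrets vanish as $T$ grows. We call $\log(1/R)$ the \emph{regret exponent}, and we measure the advantage of uneven allocation by
\begin{equation}\label{eq:gamma}
\Gamma(T)=\frac{\log(1/R_*(T))}{\log(1/R_e(T))},\qquad\text{so that}\qquad R_*(T)=R_e(T)^{\Gamma(T)} .
\end{equation}
Throughout, $f\sim h$ means $f/h\to1$.

\subsection*{Two functions of the prior determine the regret exponent}

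We grade options on a logarithmic scale. For $\ell\ge0$, an option has \emph{level} $\ell$ if its shortfall is at most $r_\ell=\frac12\E[\delta]\,e^{-\ell}$. Let
\begin{equation}
g(\ell)=\P(\delta\le r_\ell)\in(0,1),\qquad a(\ell)=-\log\big(1-g(\ell)\big).
\end{equation}
The function $a$ describes breadth: $n$ options contain none of level $\ell$ with probability $e^{-na(\ell)}$. To describe depth, we define $\tau(\ell)$ by
\begin{equation}\label{eq:tau}
Q\big(\tau(\ell)\big)=r_\ell\, g(\ell),\qquad\text{where}\qquad Q(t)=\E\big[\delta\,e^{-\delta^2t/2}\big].
\end{equation}
The function $Q$ decreases continuously and strictly from $2r_0$ to $0$. Hence $\tau$ is well defined, positive, increasing and unbounded, while $a$ is positive and non-increasing. As we prove in Secs.~\ref{sec:long} and \ref{sec:short}, $\tau(\ell)$ is essentially the time needed to recognize an option of level $\ell$.

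Suppose the agent aims at regret $e^{-L}$. Failing to recognize an option of level $\ell$ costs about $e^{-\ell}$, so this failure may have probability $e^{-(L-\ell)}$. About $(L-\ell)/a(\ell)$ options must therefore be sampled for time $\tau(\ell)$ or longer. The number of options that need more than time $s\ge0$, and the total number of options, are then
\begin{equation}\label{eq:n}
n_L(s)=\sup\Big\{\frac{L-\ell}{a(\ell)}:\ 0\le\ell\le L,\ \tau(\ell)>s\Big\},\qquad m(L)=n_L(0),
\end{equation}
with $\sup\emptyset=0$. An uneven allocation pays for the area under the profile $n_L$, whereas an even one pays for the rectangle that encloses it:
\begin{equation}\label{eq:budgets}
B_*(L)=\int_0^\infty n_L(s)\,ds,\qquad B_e(L)=m(L)\,\tau(L).
\end{equation}
We denote their inverses by $\Lambda_*(T)=\sup\{L:B_*(L)\le T\}$ and $\Lambda_e(T)=\sup\{L:B_e(L)\le T\}$. Our first result is that this accounting is exact to leading order, with no regularity assumption on the prior (see proof in Sec.~\ref{sec:formula} of the Methods).

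\begin{theorem}\label{thm:formula}
Under the standing assumption, as $T\to\infty$,
\[
\log\frac1{R_e(T)}\sim\Lambda_e(T),\qquad \log\frac1{R_*(T)}\sim\log\frac1{R_p(T)}\sim\Lambda_*(T).
\]
\end{theorem}

In particular, pooling does not improve the exponent to leading order. Every asymptotic statement below about $\Gamma$ thus holds with $R_p$ in place of $R_*$.

\subsection*{Even allocation is not optimal in general}

Consider options that are either good or bad. Many must be sampled so that a good one is almost surely included. However, the last option on the list matters only if all the earlier ones are bad. That event is already very unlikely, so a crude estimate of the last option is enough. Time should therefore taper along the list. The next result quantifies this effect for three kinds of prior (see Sec.~\ref{sec:examples}).

\begin{theorem}\label{thm:examples}
\begin{enumerate}
\item[(a)] Let the standing assumption hold, with $\mu_+$ an atom of mass $p$ at distance $\Delta>0$ from the rest of the support. This includes every non-degenerate finitely supported prior. With $\alpha=-\log(1-p)$,
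\begin{equation}\label{eq:sqrt2}
\log\frac1{R_e(T)}\sim\Delta\sqrt{\frac{\alpha T}{2}},\qquad \log\frac1{R_*(T)}\sim\Delta\sqrt{\alpha T},\qquad \Gamma(T)\to\sqrt2 .
\end{equation}
The optimal exponent is attained to leading order by the linear ramp
\begin{equation}\label{eq:ramp}
t_i=\frac{2T\,(M+1-i)}{M(M+1)},\qquad 1\le i\le M=\big\lceil\Delta\sqrt{T/\alpha}\,\big\rceil .
\end{equation}
\item[(b)] Fix $\lambda>2$. Let $\delta=0$ with probability $1/2$, and otherwise let $\delta=U^{1-\lambda/2}$, where $U-1$ is a standard exponential variable. Then, for a constant $c_\lambda>0$,
\[
\log\frac1{R_e(T)}\sim(c_\lambda T)^{1/\lambda},\qquad \log\frac1{R_*(T)}\sim(\lambda c_\lambda T)^{1/\lambda},\qquad \Gamma(T)\to\lambda^{1/\lambda}.
\]
\item[(c)] Let $d_k=e^{-k!}$. With probability $1/(k(k+1))$, for $k=1,2,\dots$, let $\delta$ be uniform on $[d_k,(1+1/k)d_k]$. Then there are times $T_k\to\infty$ such that
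\[
R_e(T_k)=T_k^{-1+o(1)},\qquad R_*(T_k)=T_k^{-3/2+o(1)},\qquad \Gamma(T_k)\to3/2 .
\]
\end{enumerate}
\end{theorem}

In case (a), even sampling needs asymptotically twice the capacity to match the ramp. In case (b) it needs $\lambda$ times the capacity, and $\lambda$ is arbitrary. Thus no fixed multiple of capacity compensates for evenness under all priors, even among those with bounded support. Case (c) shows that a polynomial gap in regret can occur for a prior with a density.

\subsection*{Sharp limits on the advantage of uneven allocation}

Our main result is that these examples are the worst possible (see Secs.~\ref{sec:32} and \ref{sec:e}).

\begin{theorem}\label{thm:main}
For every prior that satisfies the standing assumption,
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\Gamma(T)\le\frac32,\qquad \liminf_{T\to\infty}\Gamma(T)\le e^{1/e}=1.4446\ldots
\end{equation}
Equality holds in the first bound for the prior of Theorem~\ref{thm:examples}(c), and in the second for the prior of Theorem~\ref{thm:examples}(b) with $\lambda=e$.
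\end{theorem}

Together with Theorem~\ref{thm:formula}, the first bound says that every allocation and every pooled design has regret at least $R_e(T)^{3/2+o(1)}$. The reason is that $Q$ is log-convex. When $a$ varies little, one can keep the two thirds of the options that receive the most time and equalize their times, and Jensen's inequality preserves two thirds of the exponent. The second bound has a different origin. An advantage above $e^{1/e}$ at all large capacities would force a finite budget to grow faster than every power, and in fact to diverge at a finite level.

\subsection*{Priors for which the advantage persists}

Even allocation can also be optimal at the level of exponents. For the uniform prior on $[0,1]$, the bounded prior studied in \cite{source}, Theorem~\ref{thm:formula} gives $R_e(T)=T^{-1/3+o(1)}$ and $R_*(T)=T^{-1/3+o(1)}$, so that $\Gamma(T)\to1$ (see Sec.~\ref{sec:examples}). The following criterion tells when the advantage stays bounded away from one (see Sec.~\ref{sec:persist}).

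\begin{theorem}\label{thm:persist}
Under the standing assumption, $\liminf_{T\to\infty}\Gamma(T)>1$ if and only if the prior has an atom at $\mu_+$ and $\tau(2\ell)=O(\tau(\ell))$ as $\ell\to\infty$.
\end{theorem}

For a prior with a density, uneven allocation can therefore reach the factor $3/2$ at some capacities, but its advantage must return arbitrarily close to one at others.

\section{Discussion}

We have asked how far even allocation is from optimal when capacity is large and drifts are bounded above. The answer is a factor of at most $3/2$ in the regret exponent, or $e^{1/e}$ if the factor is to be sustained, and neither constant can be lowered. The simplest environments, with finitely many kinds of option, already give $\sqrt2$.

The optimality of even allocation reported in \cite{source} thus does not extend to all priors. Our results do not contradict the computations behind that report, which used Gaussian priors. They show that the symmetry of the options is not enough to justify equal treatment. Indeed, the ramp in Eq.~(\ref{eq:ramp}) is both broader and deeper than the even allocation that we construct for the same prior: it samples about $\sqrt2$ times as many options, and it gives its first option about $\sqrt2$ times as long.

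The order $\sqrt T$ of the even exponent in Eq.~(\ref{eq:sqrt2}) is the quadratic cost familiar from infinite-armed bandits \cite{aziz,gong}. With feedback and Bernoulli samples, the exponent of the failure probability is linear in the budget when the best value is an isolated atom \cite{grossman,deheide}. It is of order $T/\log^2T$ in the worst case when any arm within a fixed tolerance of a given quantile is acceptable \cite{gong}. Equation~(\ref{eq:sqrt2}) gives the exact leading term for accumulators without feedback. It shows that shaping the allocation, or pooling the options, improves the constant but not the order.

The bound for pooled designs also bears on the question, raised in \cite{source}, of how options should be represented by pools of neurons. For linear Gaussian codes with a fixed total precision, overlap between pools adds nothing to the leading exponent. Unequal precision across separate pools already achieves all that such codes can.

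Finally, our statements concern the logarithm of the regret for a fixed prior as $T\to\infty$. They do not identify the exact optimum at a given capacity, and they do not apply to small capacity or to priors unbounded above. It remains open how large $\Gamma$ can be when the prior is allowed to vary with the capacity.

\section{Methods}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $u_\pm=\max(\pm u,0)$. Sampling an option for time $t>0$ is equivalent to observing $y=\delta+Z/\sqrt t$ with $Z$ standard normal. Let $\rho_t=\E[\delta\mid y]$ be the posterior shortfall, and let $\rho_0=\E\delta=2r_0$. As observed in \cite{source}, $\rho_t$ is a continuous increasing function of $y$, because its derivative is $t\operatorname{Var}(\delta\mid y)$. For separate accumulators, the regret is the expected minimum of the independent variables $\rho_{t_i}$.

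\subsection{Elementary properties of the budgets}\label{sec:elem}

Let $(B,\Lambda)$ be either $(B_e,\Lambda_e)$ or $(B_*,\Lambda_*)$. For $\kappa\ge1$ we have $\kappa L-\ell\ge\kappa(L-\ell)$, so $n_{\kappa L}\ge\kappa n_L$. Therefore
\begin{equation}\label{eq:super}
B(\kappa L)\ge\kappa B(L),\qquad \Lambda(\kappa T)\le\kappa\Lambda(T)\qquad(\kappa\ge1).
\end{equation}
Since $B(L)$ is positive and finite for $L>0$, it follows that $B$ is increasing and that $\Lambda(T)$ is finite and tends to infinity. It also follows that $B(L_k)\sim T_k$ implies $\Lambda(T_k)\sim L_k$.

For $0\le\ell_0\le L$, Eq.~(\ref{eq:n}) and the monotonicity of $a$ give
\begin{equation}\label{eq:rect}
\frac{L-\ell_0}{a(\ell_0)}\le m(L)\le\frac{L}{a(L)},\qquad \frac{(L-\ell_0)\,\tau(\ell_0)}{a(\ell_0)}\le B_*(L)\le B_e(L).
\end{equation}
The set $\{\ell\in[\ell_0,L]:\tau(\ell)>s\}$ is empty or an interval ending at $L$, so $n_L(s)$ is at least its length divided by $a(\ell_0)$. Likewise, $n_L(s)$ is at most the length of $\{\ell\in[0,L]:\tau(\ell)>s\}$ divided by $a(L)$. Integrating over $s$,
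\begin{equation}\label{eq:area}
\frac1{a(\ell_0)}\int_{\ell_0}^L\tau(\ell)\,d\ell\le B_*(L)\le\frac1{a(L)}\int_0^L\tau(\ell)\,d\ell .
\end{equation}

Finally, we will use that
\begin{equation}\label{eq:unif}
\frac{-\log(1-\theta g(\ell))}{a(\ell)}\to1\quad\text{as }\theta\to1,\quad\text{uniformly in }\ell\ge0 .
\end{equation}
This holds because $g(\ell)\le a(\ell)$, $g(\ell)\le g(0)<1$, and $-\log(1-u)$ has bounded derivative on a neighbourhood of $[0,g(0)]$.

\subsection{An option that is sampled for long enough}\label{sec:long}

\begin{lemma}\label{lem:long}
For each $\eps\in(0,1/2)$ there is a constant $K$ such that, for all $\ell\ge0$ and $t\ge(1+\eps)\tau(\ell)$,
\[
\P(\rho_t>Kr_\ell)\le e^{-(1-\eps)a(\ell)} .
\]
\end{lemma}

\begin{proof}
Write $r,g,\tau$ for $r_\ell,g(\ell),\tau(\ell)$. Take $\beta\in(0,1/2)$ with $(1-\beta)^3(1+\eps)\ge1$, and define $z>0$ by $\Phi(z)=1-\beta$. The event $S=\{y\le r+z/\sqrt t\}$ has probability at least $(1-\beta)g$.

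For all $s\ge0$ we have $\Phi(z-s)\le e^{-(s-z)_+^2/2}$ and $(s-z)_+^2\ge(1-\beta)s^2-z^2/\beta$. If $\delta>r/\beta$, then $\delta-r\ge(1-\beta)\delta$, and so
\[
\P(S\mid\delta)\le\Phi\big(z-(1-\beta)\delta\sqrt t\big)\le e^{z^2/2\beta}\,e^{-\delta^2\tau/2}.
\]
We split the expectation at $\delta=r/\beta$ and use $Q(\tau)=rg\le2r\P(S)$ to obtain
\[
\E[\rho_t;S]=\E[\delta;S]\le\frac r\beta\,\P(S)+e^{z^2/2\beta}Q(\tau)\le K_1r\,\P(S),\qquad K_1=\frac1\beta+2e^{z^2/2\beta}.
\]
By Markov's inequality conditionally on $S$, we get $\P(\rho_t\le K_1r/\beta)\ge(1-\beta)^2g$. For small enough $\beta$, the claim follows from Eq.~(\ref{eq:unif}) with $K=K_1/\beta$.
\end{proof}

\subsection{An option that is sampled too briefly}\label{sec:short}

The converse must also exclude lucky successes among a very large number of briefly sampled options. For $\eps\in(0,1/2)$, define the non-decreasing function
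\[
\psi(v)=\begin{cases}\eps v^2,&0\le v\le1-\eps,\\ 1+\eps,&v>1-\eps.\end{cases}
\]

\begin{lemma}\label{lem:short}
For each $\eps\in(0,1/2)$ there is $\eta\in(0,1/2)$ such that, for all $\ell\ge0$ and $t\ge0$, the function $\pi(\delta)=\P(\rho_t\le\eta r_\ell\mid\delta)$ satisfies
\[
\E\big[(1-2\pi(\delta))_+\big]\ge\exp\big(-a(\ell)\,\psi(t/\tau(\ell))\big).
\]
\end{lemma}

\begin{proof}
Write $r,g,\tau$ as before, and let $S=\{\rho_t\le\eta r\}$. If $S$ is empty, which includes the case $t=0$, there is nothing to prove. Otherwise $S=\{y\le z/\sqrt t\}$ for a finite $z$, because $\rho_t$ is increasing in $y$ and has mean $2r_0>\eta r$. Thus $\pi(\delta)=\Phi(z-\delta\sqrt t)$. Since
\begin{equation}\label{eq:markov}
\E[\delta;S]=\E[\rho_t;S]\le\eta r\,\P(S),
\end{equation}
we have $\P(S,\delta>r)\le\eta\P(S)$, and hence
\begin{equation}\label{eq:PS}
\P(S)\le2\,\P(S,\delta\le r)\le2g\,\Phi(z).
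\end{equation}
It follows that
\[
1-\E(1-2\pi)_+=\E\min(1,2\pi)\le g+2\P(S,\delta>r)\le(1+4\eta)g .
\]
By Eq.~(\ref{eq:unif}), for small $\eta$ this gives $\E(1-2\pi)_+\ge e^{-(1+\eps)a(\ell)}$ for every $t$.

Now let $v=t/\tau\le1-\eps$, and put $w=1+z_-$. The Mills ratio bound $\phi(u)/\Phi(u)\le1+u_-$, integrated from $z-s$ to $z$, gives $\Phi(z-s)\ge\Phi(z)e^{-s^2/2-ws}$ for $s\ge0$. Moreover,
\[
w\delta\sqrt t\le\frac{\delta^2(\tau-t)}2+\frac{w^2t}{2(\tau-t)}\le\frac{\delta^2(\tau-t)}2+\frac{w^2v}{2\eps}.
\]
Taking $s=\delta\sqrt t$, we find
\[
\E[\delta;S]\ge\Phi(z)\,e^{-w^2v/2\eps}\,Q(\tau)=\Phi(z)\,e^{-w^2v/2\eps}\,rg .
\]
Comparison with Eqs.~(\ref{eq:markov}) and (\ref{eq:PS}) yields $w^2\ge D/v$, where $D=2\eps\log(1/2\eta)$. For small $\eta$ we have $D\ge4$. Then $w\ge2$ and $z=1-w\le-w/2$, so that
\[
\Phi(z)\le e^{-w^2/8}\le e^{-D/8v}\le(8v/D)^2 .
\]
By Eq.~(\ref{eq:PS}), $\E\min(1,2\pi)\le2\P(S)\le256\,gv^2/D^2$, which is at most $\eps gv^2/2$ when $\eta$ is small enough. The claim follows from $g\le a(\ell)$ and from $1-u\ge e^{-2u}$ on $[0,1/2]$.
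\end{proof}

\subsection{Regret of a pooled design}

We combine the standard genie-aided argument of information theory with \v{S}id\'ak's inequality \cite{sidak}. The latter states that any centred Gaussian vector $(Z_i)$ and any numbers $c_i\ge0$ satisfy $\P(|Z_i|\le c_i\text{ for all }i)\ge\prod_i\P(|Z_i|\le c_i)$.

\begin{lemma}\label{lem:pooled}
With $\eps,\eta,\psi$ as in Lemma~\ref{lem:short}, the regret $R$ of any pooled design satisfies, for all $\ell\ge0$,
\[
R\ge\eta r_\ell\exp\Big(-a(\ell)\sum_i\psi\big(t_i/\tau(\ell)\big)\Big).
\]
\end{lemma}

\begin{proof}
Let $\rho^{(i)}=\E[\delta_i\mid Y,(\delta_j)_{j\ne i}]$. The chosen index $I$ is a function of $Y$, so
\[
R=\sum_i\E\big[\mathbf 1_{I=i}\,\rho^{(i)}\big]\ge\E\min_i\rho^{(i)}\ge\eta r_\ell\;\P\big(\rho^{(i)}>\eta r_\ell\text{ for all }i\big).
\]
If $t_i=0$, then $\rho^{(i)}=\rho_0$. Otherwise, subtract the known terms from $Y$ and project onto $A_i$. This gives the sufficient statistic $y_i=\delta_i+Z_i/\sqrt{t_i}$, where $Z_i=-\langle A_i,\xi\rangle/\sqrt{t_i}$. Hence $\rho^{(i)}$ is the function $\rho_{t_i}$ evaluated at $y_i$. The $Z_i$ are standard normal, jointly Gaussian and independent of the drifts.

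Let $\pi_i$ and $z_i$ be the function and threshold in Lemma~\ref{lem:short} for $t=t_i$, and discard the indices for which $\rho^{(i)}>\eta r_\ell$ holds surely. For the others,
\[
\{\rho^{(i)}>\eta r_\ell\}=\{Z_i>z_i-\delta_i\sqrt{t_i}\}\supseteq\{|Z_i|<(\delta_i\sqrt{t_i}-z_i)_+\}.
\]
Given the drifts, the last event has probability $(1-2\pi_i(\delta_i))_+$. We apply \v{S}id\'ak's inequality conditionally on the drifts and then average over the independent $\delta_i$. The probability that all the events occur is thus at least $\prod_i\E(1-2\pi_i(\delta_i))_+$, and Lemma~\ref{lem:short} completes the proof.
\end{proof}

\subsection{Regret exponents for a general prior}\label{sec:formula}

Here we prove Theorem~\ref{thm:formula}. Fix $\eps\in(0,1/2)$.

\paragraph{Lower bounds on regret.} Take a pooled design with total precision $T$ and regret $R$, and put $L=\log(\eta r_0/R)$. We bound $L$ from above, so we may assume $L>0$. Lemma~\ref{lem:pooled} gives
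\begin{equation}\label{eq:necessary}
\frac{L-\ell}{a(\ell)}\le\sum_i\psi\big(t_i/\tau(\ell)\big)\qquad(0\le\ell\le L).
\end{equation}
As $\psi$ is non-decreasing, $n_L(s)\le\sum_i\psi(t_i/s)$ for $s>0$. Consequently,
\[
B_*(L)\le T\int_0^\infty\frac{\psi(v)}{v^2}\,dv=T\Big(\eps(1-\eps)+\frac{1+\eps}{1-\eps}\Big)\le(1+5\eps)T ,
\]
and Eq.~(\ref{eq:super}) gives $L\le(1+5\eps)\Lambda_*(T)$.

Suppose now that the design is an even allocation with $t=T/M$, and put $L'=(1-\eps)L$. There are two cases.
\begin{itemize}
\item If $t>(1-\eps)\tau(L')$, we use that Eq.~(\ref{eq:necessary}) implies $m(L')\le m(L)\le(1+\eps)M$. Then $B_e(L')\le T(1+\eps)/(1-\eps)\le(1+4\eps)T$.
\item If $t\le(1-\eps)\tau(L')$, then Eq.~(\ref{eq:necessary}) at $\ell=L'$ gives $\eps L/a(L')\le\eps Mt/\tau(L')$. By Eq.~(\ref{eq:rect}), $B_e(L')\le L\tau(L')/a(L')\le T$.
\end{itemize}
In both cases $(1-\eps)L\le(1+4\eps)\Lambda_e(T)$. Since $\eta$ does not depend on $T$ or on the design, and $\eps$ is arbitrary, we conclude that
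\[
\log(1/R_p)\le(1+o(1))\Lambda_*,\qquad \log(1/R_e)\le(1+o(1))\Lambda_e .
\]

\paragraph{Upper bounds on regret.} Let $L\ge a(0)$. We say that an allocation \emph{covers} $L$ if, for each $\ell\in[0,L]$, at least $\lfloor(L-\ell)/a(\ell)\rfloor$ options receive time $(1+\eps)\tau(\ell)$ or more. For such an allocation, Lemma~\ref{lem:long} and independence give
\[
\P\big(\min_i\rho_{t_i}>Kr_\ell\big)\le e^{a(0)-(1-\eps)(L-\ell)}\qquad(0\le\ell\le L).
\]
We integrate $\P(\min_i\rho_{t_i}>u)$ over three ranges of $u$. The range $[0,Kr_L]$ contributes at most $Kr_0e^{-L}$. The range $[Kr_L,Kr_0]$ contributes at most
\[
\int_0^LKr_0e^{-\ell}\,e^{a(0)-(1-\eps)(L-\ell)}\,d\ell\le\frac{Kr_0}\eps\,e^{a(0)-(1-\eps)L}.
\]
On $[Kr_0,\infty)$ we set one option aside. Its tail probability has integral at most $\E\delta=2r_0$, and the others all exceed $Kr_0$ with probability at most $e^{2a(0)-(1-\eps)L}$. Altogether,
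\begin{equation}\label{eq:cover}
R\le K_2\,e^{-(1-\eps)L}\quad\text{for every allocation that covers }L,
\end{equation}
where $K_2$ depends only on $\eps$ and the prior.

If $T\ge(1+\eps)B_e(L)$, the even allocation over $\lfloor m(L)\rfloor$ options covers $L$. If $T\ge(1+\eps)B_*(L)$, define $s_i=\sup\{s:n_L(s)\ge i\}$ for $1\le i\le\lfloor m(L)\rfloor$. Then $\sum_is_i=\int_0^\infty\lfloor n_L(s)\rfloor\,ds\le B_*(L)$, and $s_i\ge\tau(\ell)$ whenever $i\le(L-\ell)/a(\ell)$. So the times $t_i=(1+\eps)s_i$ cover $L$, and any remaining time can be added to $t_1$.

By Eq.~(\ref{eq:super}), $L=\Lambda(T)/(1+2\eps)$ satisfies $(1+\eps)B(L)\le T$ for either pair $(B,\Lambda)$. Equation~(\ref{eq:cover}) then gives $\log(1/R_e)\ge(1-o(1))\Lambda_e$ and $\log(1/R_*)\ge(1-o(1))\Lambda_*$. As $R_p\le R_*$, Theorem~\ref{thm:formula} follows. \qed

\subsection{Regret exponents for particular priors}\label{sec:examples}

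Here we prove Theorem~\ref{thm:examples} and the statement about the uniform prior. Suppose first that $\P(\delta=0)=p>0$, and let $\alpha=-\log(1-p)$. Then $a(\ell)$ decreases to $\alpha$. Taking $\ell_0$ large and fixed in Eqs.~(\ref{eq:rect}) and (\ref{eq:area}), we obtain
\begin{equation}\label{eq:atom}
B_e(L)\sim\frac{L\,\tau(L)}\alpha,\qquad B_*(L)\sim\frac1\alpha\int_0^L\tau(\ell)\,d\ell .
\end{equation}
Also, $-\log Q(\tau(\ell))=\ell+O(1)$. If $-\log Q(t)\sim c\,t^{1/(\lambda-1)}$ for some $c>0$ and $\lambda\ge2$, then $\tau(\ell)\sim(\ell/c)^{\lambda-1}$. It follows that $B_e(L)\sim L^\lambda/(\alpha c^{\lambda-1})$ and $B_*(L)\sim B_e(L)/\lambda$, that is,
\begin{equation}\label{eq:power}
\Lambda_e(T)\sim(\alpha c^{\lambda-1}T)^{1/\lambda},\qquad \Lambda_*(T)\sim(\lambda\alpha c^{\lambda-1}T)^{1/\lambda}.
\end{equation}

\paragraph{Part (a).} For every $\Delta'>\Delta$,
\[
\Delta\,\P(\Delta\le\delta\le\Delta')\,e^{-\Delta'^2t/2}\le Q(t)\le2r_0e^{-\Delta^2t/2},
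\]
and the probability on the left is positive. Hence Eq.~(\ref{eq:power}) holds with $\lambda=2$ and $c=\Delta^2/2$, which gives Eq.~(\ref{eq:sqrt2}).

The upper bound on $Q$ also shows that $\tau(\ell)\le2\Delta^{-2}(\ell+\log(2/p))$. For the ramp, fix $\eps\in(0,1/3)$ and put $L_0=\Delta\sqrt{\alpha T}$ and $L=(1-3\eps)L_0$. If $0\le\ell\le L$ and $1\le i\le(L-\ell)/\alpha$, then $i\le M$ and
\[
\alpha(M+1-i)\ge3\eps L_0+\ell\ge\eps L_0+(1+2\eps)\ell .
\]
Since $2T/(\alpha M(M+1))\to2\Delta^{-2}$, we get $t_i\ge(1+\eps)\tau(\ell)$ for all large $T$, uniformly in $\ell$ and $i$. As $a(\ell)\ge\alpha$, the ramp covers $L$. By Eq.~(\ref{eq:cover}), its exponent is $(1-o(1))L_0$.

\paragraph{Part (b).} In this case
\[
Q(t)=\frac e2\int_1^\infty u^{1-\lambda/2}\,e^{-f_t(u)}\,du,\qquad f_t(u)=u+\tfrac12\,t\,u^{2-\lambda}.
\]
By scaling, the minimum of $f_t$ on $(0,\infty)$ is $c\,t^{1/(\lambda-1)}$ for some $c>0$, and it is attained at a point $u_t$ proportional to $t^{1/(\lambda-1)}$. For an upper bound on $Q$, use $f_t(u)\ge\eps u+(1-\eps)f_t(u_t)$. For a lower bound, integrate over $[u_t,u_t+1]$, where $f_t\le f_t(u_t)+1$. Together these give $-\log Q(t)\sim c\,t^{1/(\lambda-1)}$, and Eq.~(\ref{eq:power}) applies.

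\paragraph{Part (c).} Put $b=k!$ and $d=d_k=e^{-b}$, and let $k\to\infty$. The components of index at least $j$ have total mass $1/j$. Thus $g(\ell)\ge1/(k+1)$ for $\ell\le3b$, and $g(\ell)\le1/k$ for $\ell\ge2b/k$. In particular, $a(\ell)\sim1/k$ uniformly on $[2b/k,3b]$. We claim that
\begin{equation}\label{eq:hinge}
\tau(\ell)=2d^{-2}\big[(\ell-b)_++o(b)\big]\quad\text{uniformly for }0\le\ell\le3b .
\end{equation}
For the lower bound, keep only the $k$-th component:
\[
r_0e^{-\ell}\ge Q(\tau(\ell))\ge\frac{e^{-b}}{k(k+1)}\exp\Big(-\tfrac12(1+1/k)^2d^2\,\tau(\ell)\Big).
\]
For the upper bound, separate the components before, at and after index $k$:
\[
Q(t)\le e^{-d_{k-1}^2t/2}+2d\,e^{-d^2t/2}+2d_{k+1}.
\]
Take $t=2d^{-2}[(\ell-b)_++b/k]$. For large $k$, the first and third terms are each at most $e^{-4b}$, and the second is at most $2e^{-\ell-b/k}$. So $Q(t)\le4e^{-\ell-b/k}<r_\ell/(k+1)\le r_\ell\,g(\ell)$. This gives $\tau(\ell)\le t$ and proves Eq.~(\ref{eq:hinge}).

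Equations~(\ref{eq:rect}) and (\ref{eq:area}), with $\ell_0=2b/k$, now give
\[
B_e(2b)\sim2kb\cdot2bd^{-2},\qquad B_*(3b)\sim k\cdot2d^{-2}\cdot\tfrac12(2b)^2 .
\]
Both are asymptotic to $T_k=4kb^2d^{-2}$. Hence $\Lambda_e(T_k)\sim2b$ and $\Lambda_*(T_k)\sim3b$, while $\log T_k\sim2b$. \qed

\paragraph{Uniform prior.} Here $g(\ell)=r_\ell$ and $Q(t)=(1-e^{-t/2})/t$, so $a(\ell)\sim r_\ell$ and $\tau(\ell)\sim r_\ell^{-2}$. Equation~(\ref{eq:rect}) with $\ell_0=L-1$ places both budgets between constant multiples of $e^{3L}$ and $Le^{3L}$. Therefore $\Lambda_e(T)\sim\Lambda_*(T)\sim\frac13\log T$.

\subsection{The advantage is at most $3/2$}\label{sec:32}

We show that for every $L>0$,
\begin{equation}\label{eq:32}
B_e(L)\le B_*(L^\sharp),\qquad L^\sharp=\tfrac32L+\log2 .
\end{equation}
This implies $\Lambda_*(T)\le\frac32\Lambda_e(T)+\log2$, and Theorem~\ref{thm:formula} then gives the first bound of Theorem~\ref{thm:main}. By the definition of $m$, it suffices to prove, for each $\ell_0\in[0,L)$, that
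\begin{equation}\label{eq:goal}
B_*(L^\sharp)\ge\frac{(L-\ell_0)\,\tau(L)}{a(\ell_0)} .
\end{equation}

Suppose first that $a(L)\le a(\ell_0)/2$. Then Eq.~(\ref{eq:rect}) gives
\[
B_*(L^\sharp)\ge\frac{(L/2)\,\tau(L)}{a(L)}\ge\frac{L\,\tau(L)}{a(\ell_0)},
\]
as required.

Suppose instead that $a(L)>a(\ell_0)/2$. Since $g=1-e^{-a}$ is increasing and concave in $a$ and vanishes at $a=0$, we have $g(L)\ge g(\ell_0)/2$. For every $\ell\ge\ell_0$, Eq.~(\ref{eq:tau}) then gives
\begin{equation}\label{eq:Qcompare}
\log Q(\tau(\ell))\le\log Q(\tau(L))+L+\log2-\ell .
\end{equation}
Let $J=[L^\sharp-(L-\ell_0),\,L^\sharp]$. This interval lies in $[\ell_0,L^\sharp]$, and its midpoint is at least $L+\log2$. Let $\bar\tau$ be the average of $\tau$ over $J$. By H\"older's inequality, $\log Q$ is convex. Averaging Eq.~(\ref{eq:Qcompare}) over $J$ and applying Jensen's inequality, we get $\log Q(\bar\tau)\le\log Q(\tau(L))$, that is, $\bar\tau\ge\tau(L)$. Finally, by Eq.~(\ref{eq:area}),
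\[
B_*(L^\sharp)\ge\frac1{a(\ell_0)}\int_J\tau(\ell)\,d\ell=\frac{(L-\ell_0)\,\bar\tau}{a(\ell_0)},
\]
which proves Eq.~(\ref{eq:goal}). \qed

\subsection{A sustained advantage is at most $e^{1/e}$}\label{sec:e}

Suppose that $\liminf\Gamma>\kappa>1$. By Theorem~\ref{thm:formula}, $\Lambda_*(T)>\kappa\Lambda_e(T)$ for all large $T$. At $T=B_e(L)$ we have $\Lambda_e(T)\ge L$, and therefore
\begin{equation}\label{eq:sustain}
B_*(\kappa L)\le B_e(L)\quad\text{for all large }L .
\end{equation}
We show that this forces $\kappa\le e^{1/e}$.

We first change variables from levels to numbers of options. The function $m(L)=\sup_{\ell\ge0}(L-\ell)_+/a(\ell)$ is convex, and it is a continuous increasing bijection of $[0,\infty)$. Define
\[
\omega(u)=\tau\big(m^{-1}(u)\big),\qquad W(u)=\int_0^u\omega(v)\,dv .
\]
If $\ell\le L$ and $\tau(\ell)>s$, then $m(L)\le n_L(s)+m(\ell)$. To see this, take any $\ell'\in[0,L]$. If $\ell'\ge\ell$, then $(L-\ell')/a(\ell')\le n_L(s)$. If $\ell'<\ell$, then
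\[
\frac{L-\ell'}{a(\ell')}\le\frac{L-\ell}{a(\ell)}+\frac{\ell-\ell'}{a(\ell')}\le n_L(s)+m(\ell).
\]
Hence $n_L(s)$ is at least the length of $\{u\in[0,m(L)]:\omega(u)>s\}$, and integration over $s$ gives $B_*(L)\ge W(m(L))$.

Now put $u=m(L)$. Since $m(\kappa L)\ge\kappa u$, Eq.~(\ref{eq:sustain}) gives $W(\kappa u)\le u\,\omega(u)$ for all large $u$. The function $V(s)=W(e^s)$ is positive, finite, increasing and locally absolutely continuous. With $h=\log\kappa$, it satisfies
\begin{equation}\label{eq:advance}
V'(s)\ge V(s+h)\quad\text{for almost every }s\ge s_0
\end{equation}
for some $s_0$.

It is classical that such an inequality requires $h\le1/e$ \cite{gyori}, and we include the short argument. If $V'\ge cV$ almost everywhere on $[s_0,\infty)$, then $V(s+h)\ge e^{ch}V(s)\ge ehc\,V(s)$ there. By Eq.~(\ref{eq:advance}), $V'\ge ehc\,V$ on the same half-line. We may start with $c=1$, because $V$ is increasing. If $eh>1$, iteration makes $c$ arbitrarily large, which contradicts $V(s_0+1)<\infty$. Thus $\kappa\le e^{1/e}$.

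The equality cases follow from Theorem~\ref{thm:examples}, and this completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Criterion for a persistent advantage}\label{sec:persist}

Here we prove Theorem~\ref{thm:persist}. Suppose that $\liminf\Gamma>1$, so that Eq.~(\ref{eq:sustain}) holds for some $\kappa>1$. By Eq.~(\ref{eq:rect}), for all large $L$,
\[
\frac{(\kappa-\sqrt\kappa)\,L\,\tau(\sqrt\kappa L)}{a(L)}\le B_*(\kappa L)\le B_e(L)\le\frac{L\,\tau(L)}{a(L)} .
\]
Iterating, we get $\tau(2\ell)=O(\tau(\ell))$, so $\tau$ grows at most polynomially.

If there were no atom at $\mu_+$, then $g(j)\to0$. Since $\sum_jj^{-2}$ converges, infinitely many integers $j$ would satisfy $g(j)-g(j+1)\ge g(j)/j^2$. For all large such $j$, the shortfalls in $(r_{j+1},r_j]$ give
\[
Q(r_j^{-2})\ge r_{j+1}\,e^{-1/2}\,g(j)/j^2>r_{2j}\,g(2j).
\]
Hence $\tau(2j)>r_0^{-2}e^{2j}$, which contradicts polynomial growth.

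Conversely, suppose that there is an atom of mass $p$ and that $\tau(2\ell)=O(\tau(\ell))$. Put $\alpha=-\log(1-p)$, and define $q(\ell)$ for $\ell\ge0$ by $Q(q(\ell))=p\,r_\ell$. As $\log Q$ is convex and decreasing, $q$ is convex and increasing. Since $g(\ell)$ decreases to $p$, we have $\tau\le q$ everywhere, and $\tau(\ell)\ge q(\ell-1)$ for large $\ell$. So $q(2\ell)\le Dq(\ell)$ for some $D$ and all large $\ell$, and convexity gives
\[
q(\kappa\ell)\le\big(1+D(\kappa-1)\big)\,q(\ell)\qquad(1\le\kappa\le2).
\]
In particular, $\tau\sim q$. Using convexity once more, together with Eqs.~(\ref{eq:area}) and (\ref{eq:atom}),
\[
B_*(\kappa L)\le\frac{\kappa L}{2\alpha}\big(q(0)+q(\kappa L)\big)\le\Big(\frac{\kappa\,(1+D(\kappa-1))}2+o(1)\Big)B_e(L).
\]
For $\kappa>1$ close enough to $1$, the right side is below $B_e(L)$ for all large $L$. Then $\Lambda_*(T)\ge\kappa\Lambda_e(T)$ for all large $T$, and Theorem~\ref{thm:formula} gives $\liminf\Gamma\ge\kappa>1$. \qed

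\end{document}
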